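# The Exact First-Order Error of a Grid Method for some Variational Problems with Convexity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Ekeland and Moreno-Bromberg replaces the continuum of agents in a screening problem by a grid of mesh $h$. We ask how much the principal gains from the absence of agents between the grid points. We prove, in every dimension and without assumptions on the solution, that the gain is $\kappa h+o(h)$. The constant $\kappa$ is computed from the Voronoi cells of $\mathbb Z^n$ for the Hessian of the solution. The computed catalogue, slightly rescaled, loses only $o(h)$ in the true market. Where agents are bunched, the gain depends on arithmetic. In a planar family it has order $h$ for bunches of rational slope, and order exactly $h^{4/3}$ for badly approximable slopes.

## 1 Introduction

Since Mussa and Rosen [14], monopoly pricing under adverse selection has been studied both with finitely many types and with a continuum of them. For one-dimensional types the two versions can be compared by hand, because only the incentive constraints between neighbours matter. In the multidimensional model of Rochet and Choné [15] the binding constraints are not known in advance, and they may join distant types. The principal then faces a variational problem over convex functions, which as a rule must be solved numerically.

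Conforming finite elements can fail to converge for such problems (Choné and Le Meur [4]). Convergent methods were given by Carlier, Lachand-Robert and Maury [2] and by Mérigot and Oudet [11], among others. Mirebeau [12] used the arithmetic of the grid to reduce the number of constraints. The method of Ekeland and Moreno-Bromberg [5] has a distinctive feature: it treats the gradient at each node as a separate unknown, which may be any subgradient. The discrete program is therefore itself a screening problem, and the principal uses the slack in its incentive constraints to her advantage. Convergence is proved in [5], and Madarász and Prat [8] bound the loss caused by an approximate type space in very general models. To our knowledge, the value of the slack has not been determined in any dimension $n\ge2$.

We determine it here. Let $\mathcal P$ and $\mathcal P_k$ be the continuous and discrete minima, $u$ the solution, $C$ the cost and $f$ the density of types. If some interior type is excluded, then

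$$\lim_{h\to0}\frac{\mathcal P-\mathcal P_k}{h}=\int_\Theta\ \max_{\xi\in \mathrm{Vor}(D^2u)}\xi\cdot\big(\theta-\nabla C(\nabla u)\big)\,f\,d\theta ,$$

where $\mathrm{Vor}(M)=\{\xi:\ \xi\cdot z\le\frac12 z\cdot Mz\text{ for all }z\in\mathbb Z^n\}$. Otherwise there is one more explicit term. A bound of order $h$ follows easily from the bounded variation of gradients of convex functions. The exact constant requires more, for two reasons. The map $M\mapsto\mathrm{Vor}(M)$ has discontinuities at singular matrices, and bunching makes $D^2u$ singular on sets of positive measure. Moreover, the boundary regularity of $u$ is delicate (see [3] and [10, Remark 1.9]), so we do not assume any.

Section 2 contains the setting and two optimality conditions. In Section 3 we recall the algorithm and prove the expansion. Section 4 shows that the constant is positive in the two-dimensional examples of [5], and treats a family in which the error depends on continued fractions. Our conclusions follow, and the technical lemmas are collected in the appendix.

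## 2 Setting

Our notation and standing assumptions are as follows.

- $\Theta=[a,b]^n$ has interior $\Theta^\circ$, centre $\bar\theta$ and outer normal $\mathbf n$. Faces are $(n-1)$-dimensional, and $d(\theta)=\operatorname{dist}(\theta,\partial\Theta)$.
- $Q\subset\mathbb R^n$ is compact and convex, has non-empty interior and contains $0$.
- $C$ is smooth with positive definite Hessian, and $f$ is Lipschitz and positive on $\Theta$.
- $L(\theta,v,p)=v-\theta\cdot p+C(p)$ and $I[v]=\int_\Theta L(\theta,v,\nabla v)f\,d\theta$.
- $\mathcal C$ is the set of continuous convex $v\ge0$ on $\Theta$ with $\nabla v\in Q$ a.e.
- $|z|_M^2=z\cdot Mz$, and $c$ denotes positive constants that do not depend on the grid.

The problem $\mathcal P=\min_{\mathcal C}I$ has a unique solution $u$, and $\min u=0$. We use one regularity result. It goes back to Caffarelli and Lions, and is the bilinear case of a theorem of McCann, Rankin and Zhang [9, Theorem 3].

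**Theorem 2.1.** *Under the assumptions above, $\nabla u$ is locally Lipschitz in $\Theta^\circ$.*

Thus $M=D^2u$ is locally bounded. It is also integrable, because $u$ is convex and Lipschitz. We call $w=\theta-\nabla C(\nabla u)$ the *distortion*, and set $\psi=fw\in W^{1,1}\cap L^\infty$. For $\varphi\in W^{1,1}\cap L^\infty$ the first variation is

$$I'[\varphi]=\int_\Theta (f\varphi-\psi\cdot\nabla\varphi)=\int_\Theta\varphi\,d\mu,\qquad \mu=(f+\operatorname{div}\psi)\,d\theta-\psi\cdot\mathbf n\,\mathcal H^{n-1}|_{\partial\Theta},$$

where boundary values are traces. Optimality gives

$$I'[v-u]\ge0\quad\text{for all }v\in\mathcal C.\tag{1}$$

**Definition 2.2.** For a positive semidefinite matrix $M$, let $\Phi(M,w)=\max\{\xi\cdot w:\xi\in\mathrm{Vor}(M)\}$. Set

$$\omega=\inf_{\Theta^\circ}\frac ud,\qquad \kappa=\int_\Theta\Phi(M,w)f+\frac\omega2\int_\Theta f .$$

If $M$ is invertible, $\mathrm{Vor}(M)$ is the image under $M$ of the Voronoi cell of $\mathbb Z^n$ for the norm $|\cdot|_M$. In general $\Phi$ is upper semicontinuous and $0\le\Phi\le\frac12|w|\operatorname{tr}M$, so $\kappa$ is finite. We have $\omega=0$ whenever $u$ vanishes at an interior point, which is the situation of exclusion studied by Armstrong [1].

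Let $\ell_q$ be the largest affine function of slope $q$ below $u$ on $\Theta$, and write $q\in\partial u(\theta)$ if $\ell_q(\theta)=u(\theta)$. All interior points will be called *regular*. A point $\theta$ in the relative interior of a face $F$ is *regular* if $u|_F$ is differentiable at $\theta$ and the limit $\nabla u(\theta):=\lim_{t\downarrow0}\nabla u(\theta-t\mathbf n)$ exists. At such a point $\partial u(\theta)=\nabla u(\theta)+\mathbb R_+\mathbf n$. Almost every boundary point is regular, and the limit agrees a.e. with the trace.

The next statement is a form of the localization principle of [15] and of the boundary condition of [10]. We give a direct proof that allows for the constraint set $Q$.

**Proposition 2.3.**

1. *The image of $\mu$ under $\nabla u$ is a point mass of weight $\int f$, placed at some $q_0$ with $\ell_{q_0}(\bar\theta)=\omega(b-a)/2$.*
2. *For a.e. $\theta\in\partial\Theta$, if $\nabla u(\theta)+s\mathbf n\in Q$ for some $s>0$, then $w(\theta)\cdot\mathbf n\le0$.*

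**Proof.** Let $\mathcal G$ be the set of values of $\nabla u$ at regular points. If $\theta\in F$ is regular and $s>0$, then

$$\ell_{\nabla u(\theta)+s\mathbf n}=\ell_{\nabla u(\theta)}-s\operatorname{dist}(\cdot,F).\tag{2}$$

So this function touches $u$ only at points $y\in F$ with $\nabla u(\theta)\in\partial u(y)$. Its slope cannot be $\nabla u(y)$, which has the least normal component in $\partial u(y)$. Hence

$$\partial u(\theta)\cap\mathcal G=\{\nabla u(\theta)\}\quad\text{for every regular }\theta.\tag{3}$$

For compact $K\subset Q$, insert $\max(u,\,t+\max_{q\in K}\ell_q)$ in (1), divide by $t$ and let $t\downarrow0$. This gives

$$\mu\{\theta:\partial u(\theta)\cap K\ne\emptyset\}\ge0.\tag{4}$$

By Lusin's theorem, $(\nabla u)_\#\mu$ is carried by a $\sigma$-compact subset of $\mathcal G$. By (3) and (4) it is non-negative.

Testing (1) with $(u-t)_+$ gives $\mu\{u>0\}\le0$. Since $\mu(\Theta)=\int f>0$, the function $u$ vanishes at a regular point $\theta_*$. Put $q_0=\nabla u(\theta_*)$. As $0\in\partial u(\theta_*)$, either $\theta_*$ is interior and $q_0=0$, or $\theta_*$ lies in a face $F$ and $\ell_{q_0}=|q_0|\operatorname{dist}(\cdot,F)$. In both cases $|q_0|=\omega$ and $\ell_{q_0}\ge0$. Testing (1) with $\max(u-t,\ell_{q_0})$ and using (3), we get $\mu\{\nabla u\ne q_0\}\le0$. This proves part 1.

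If part 2 fails, there are $s>0$ and a compact set $A\subset F$ of regular points, of positive area, on which $\nabla u$ is continuous, $\nabla u+s\mathbf n\in Q$ and $w\cdot\mathbf n>0$. Take $K=\nabla u(A)+s\mathbf n$. The set in (4) contains $A$ and lies in $F$. By (2) and (3), each of its regular points $y$ has $\nabla u(y)\in\nabla u(A)$, and therefore $w(y)\cdot\mathbf n>0$. Its $\mu$-measure is then negative, contradicting (4). □

## 3 Description of the Algorithm

The algorithm of [5] has three steps.

1. Divide $\Theta$ into $k^n$ cubes $\sigma_i$ of side $h=(b-a)/k$, with centres $\theta_i$.
2. To a number $v_i$ and a vector $D_i$ associate $\ell_i(\theta)=v_i+D_i\cdot(\theta-\theta_i)$. Call the family *admissible* if $v_i\ge0$, $D_i\in Q$ and $\ell_j(\theta_i)\le v_i$ for all $i,j$. Find the minimum $\mathcal P_k$, over admissible families, of
$$J_k(v,D)=h^n\sum_iL(\theta_i,v_i,D_i)f(\theta_i).$$
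3. Form the upper envelope of the optimal $\ell_i$. We include the outside option and write $V=\max(0,\max_i\ell_i)$, a convex function on $\mathbb R^n$.

Let $D$ and $\tilde v$ be the functions equal to $D_i$ and $\ell_i$ on $\sigma_i$. Since $D_i\in\partial V(\theta_i)$, Lemma A.1 gives

$$\int_\Theta|D-\nabla V|\le ch,\qquad\int_\Theta|V-\tilde v|\le ch^2.\tag{5}$$

For $\frac12\le r\le1$ and $k>2$ we also set

$$\lambda=1-2r/k,\qquad\theta^\lambda=\bar\theta+\lambda(\theta-\bar\theta),\qquad V_r(\theta)=\lambda^{-1}V(\theta^\lambda),\qquad \hat v_k=V_{1/2}.$$

The map $\theta\mapsto\theta^\lambda$ moves each face inwards by $rh$, and $V_r\in\mathcal C$. In particular $\hat v_k$ is the output on the convex hull of the grid, stretched over $\Theta$.

### 3.1 The First-Order Error

**Proposition 3.1.** $\mathcal P_k\le\mathcal P-\kappa h+o(h)$.

**Proof.** First, sampling $u$ and $\nabla u$ at the nodes gives $J_k(u,\nabla u)=\mathcal P+o(h)$. Indeed, the integrand of $I[u]$ is locally Lipschitz. By Rademacher's theorem and dominated convergence, the midpoint rule has error $o(h)$ on the cubes that meet $\{d\ge\delta\}$. By Lemma A.1 the other cubes contribute at most $ch\int_{\{d<\delta\}}(1+\Delta u)$, and $\delta$ is arbitrary.

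Fix $\eta>0$ and define

$$A_i=\{q\in Q:\ u(\theta_i)+q\cdot(\theta_j-\theta_i)\le u(\theta_j)+\eta h^2\ \text{ for all }j\}.\tag{6}$$

This set contains $\nabla u(\theta_i)$. Let $q_i$ maximize the surplus $\theta_i\cdot q-C(q)$ over $A_i$. Let $hE_k\ge0$ be the step function whose value on $\sigma_i$ is the surplus gained by passing from $\nabla u(\theta_i)$ to $q_i$.

Lemma A.4 provides functions $\bar G_k\ge0$, bounded in $L^1$, such that for every $\varepsilon>0$

$$\liminf_k\,(E_k+\varepsilon\bar G_k)\ge\Phi(M,w)\quad\text{a.e.}$$

Apply Fatou's lemma and let $\varepsilon\to0$. With $v_i=u(\theta_i)-\omega h/2\ge0$, we obtain

$$J_k(v,q)\le\mathcal P-\kappa h+o(h).$$

The affine functions $\ell_i$ of the family $(v,q)$ satisfy $\ell_j(\theta_i)\le v_i+\eta h^2$. We restore admissibility with the profit-sharing discount of [8]. The margin $\pi_j=-L(\theta,\ell_j(\theta),q_j)$ does not depend on $\theta$, and $|\pi_j|\le c$. Raise each $\ell_j$ by $\sqrt\eta\,h(\pi_j+c)$, and assign to each node the raised function that is largest there. The resulting family is admissible. If $\theta_i$ receives the $j$-th function, then $\sqrt\eta\,h(\pi_j-\pi_i)\ge-\eta h^2$. Hence $J_k$ increases by at most $c\sqrt\eta\,h$. Since $\eta$ is arbitrary, the result follows. □

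**Proposition 3.2.** *There is $c_0>0$ such that, for every fixed $r\in(\frac12,1]$,*

$$\mathcal P_k-\mathcal P\ \ge\ I'[V_r-u]+c_0\|D-\nabla u\|_{L^2}^2-h\Big(\kappa+(r-\tfrac12)\,\omega\!\int f\Big)-o(h).$$

**Proof.** The function $L(\theta,\tilde v,D)$ is bounded and constant on each cube. Also $\sum_i|h^nf(\theta_i)-\int_{\sigma_i}f|=o(h)$ by Rademacher's theorem. Hence $\mathcal P_k=\int L(\theta,\tilde v,D)f+o(h)$. Put $Y_k=(D-\nabla V_r)/h$ on $\Theta$. Uniform convexity of $C$ on $Q$ gives

$$\mathcal P_k-\mathcal P\ge I'[V_r-u]+c_0\|D-\nabla u\|^2_{L^2}+\int f(\tilde v-V_r)-h\int\psi\cdot Y_k-o(h).\tag{7}$$

By (5) and Proposition 3.1, $I[V]\to\mathcal P$. Since $\min_\Theta V=0$, it follows that $V\to u$ uniformly on $\Theta$, and so $\nabla V\to\nabla u$ locally uniformly in $\Theta^\circ$. It suffices to argue along subsequences. We may therefore assume that $V$ converges locally uniformly on $\mathbb R^n$ to a convex extension $U$ of $u$.

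The gradient $\nabla U$ has locally bounded variation, and $D^2U$ is symmetric and non-negative. Hence on each face

$$D^2U|_F=s\,\mathbf n\otimes\mathbf n\,\mathcal H^{n-1},\qquad s\ge0,\qquad\nabla u+s\mathbf n\in Q,\tag{8}$$

the last vector being the outer trace of $\nabla U$.

*Step 1: passage to the limit.* Let $V^*$ be the moving average of $V$ over cubes of side $ch$, with $c$ large. Lemma A.1 gives

$$|Y_k|\le c\,\Delta V^*,\qquad |Y_k\cdot e_j|\le\varepsilon\Delta V^*+c_\varepsilon\partial_{jj}V^*\quad(\varepsilon>0).\tag{9}$$

We may assume that $Y_k$ converges weakly to a vector measure $Y$ on $\Theta$, with $|Y|\le c\Delta U$. Integration by parts and the trace inequality give $\int_\Theta|\varphi|\Delta V^*\le c\|\varphi\|_{W^{1,1}}$. By (8), the same bound holds with $\Delta U$ in place of $\Delta V^*$. Approximating $\psi$ by smooth fields in $W^{1,1}$, we conclude that $\int\psi\cdot Y_k\to\int_\Theta\psi\cdot dY$.

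*Step 2: the interior.* By (5), we may assume that $(D-\nabla V)/h$ converges weakly in $\Theta^\circ$ to a measure $\xi$. Lemma A.2 gives $z\cdot\xi\le\frac12|z|_M^2\,d\theta$ for every $z\in\mathbb Z^n$. So $\xi$ has a density, which lies in $\mathrm{Vor}(M)$ a.e. Next, boundedly and pointwise in $\Theta^\circ$,

$$\frac{V_r-V}h\to\phi:=\frac{2r}{b-a}\big(u-(\theta-\bar\theta)\cdot\nabla u\big)=\frac{2r}{b-a}\,\ell_{\nabla u(\theta)}(\bar\theta).$$

Therefore $Y=\xi-\nabla\phi$ in $\Theta^\circ$. Since $\phi$ is a function of $\nabla u$, part 1 of Proposition 2.3 gives $I'[\phi]=r\omega\int f$.

*Step 3: the boundary.* Let $e_j$ be tangent to a face $F$. By (8) and (9), weak limits of $|Y_k\cdot e_j|$ give no mass to $F$.

Monotonicity of $\partial V$ gives $Y_k(\theta)\cdot(\theta_i-\theta^\lambda)\ge0$ on $\sigma_i$. In a fixed neighbourhood of $F$ we have $(\theta_i-\theta^\lambda)\cdot\mathbf n\ge\frac12(r-\frac12)h$, while $|\theta_i-\theta^\lambda|\le ch$. So the negative part of $Y_k\cdot\mathbf n$ is bounded there by a multiple of the tangential part of $Y_k$.

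It follows that $Y|_F=y\,\mathbf n\,\mathcal H^{n-1}$ with $0\le y\le cs$. By (8) and part 2 of Proposition 2.3, $\int_F\psi\cdot dY\le0$.

Combining the three steps with (5),

$$\frac1h\int f(\tilde v-V_r)-\int\psi\cdot Y_k\ \to\ -I'[\phi]-\int_{\Theta^\circ}\psi\cdot\xi-\int_{\partial\Theta}\psi\cdot dY\ \ge\ -r\omega\int f-\int\Phi(M,w)f.$$

Inserting this in (7) completes the proof. □

These two propositions yield the main result.

**Theorem 3.3.** *As $k\to\infty$,*

$$\mathcal P_k=\mathcal P-\kappa h+o(h),\qquad\|D-\nabla u\|_{L^2}=o(h^{1/2}),\qquad I[\hat v_k]=\mathcal P+o(h).$$

**Proof.** By (1), $I'[V_r-u]\ge0$. The first two claims follow from Propositions 3.1 and 3.2 on letting $r\downarrow\frac12$. We also get $I'[V_r-u]\le c(r-\frac12)h+o(h)$.

Fix $r>\frac12$ and $\theta\in\sigma_i$. The ball of radius $(r-\frac12)h$ about $\theta^\lambda$ lies in the convex hull of the nodes $\theta_j$ with $|\theta_j-\theta_i|\le ch$. At these nodes, the non-negative convex function $V-\ell_i$ is at most $(D_j-D_i)\cdot(\theta_j-\theta_i)$. Hence $|\nabla V_r(\theta)-D_i|\le c_r\max_j|D_j-D_i|$, and

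$$\|\nabla V_r-D\|_{L^2}^2\le c_r\|D-\nabla u\|^2_{L^2}+c_r\sum_{z\in\mathbb Z^n,\,|z|\le c}\ \int_{\Theta\cap(\Theta-hz)}|\nabla u(\theta+hz)-\nabla u(\theta)|^2 .$$

Each integral is at most $c_\delta h^2+ch\int_{\{d<\delta\}}|M|$ for every $\delta>0$, so it is $o(h)$. Thus $\|\nabla V_r-\nabla u\|_{L^2}^2=o(h)$, and

$$I[V_r]-\mathcal P\le I'[V_r-u]+c\|\nabla V_r-\nabla u\|^2_{L^2}\le c(r-\tfrac12)h+o(h).$$

Finally $|I[V_r]-I[\hat v_k]|\le c(r-\frac12)h$, because $\nabla V$ has uniformly bounded variation on $\Theta$. Let $r\downarrow\frac12$. □

**Remark 3.4.** The stretching cannot be omitted in general. If $n=1$, $Q\subset[0,\infty)$ and $\omega>0$, then $V$ vanishes on $[a,a+h/2]$, where $u'\ge\omega$. Hence $I[V]-\mathcal P\ge h/c$.

## 4 Examples

### 4.1 Some Microeconomic Interpretation

Fix the utilities of all the agents on the grid. Where $M$ is invertible, the quality sold to an agent can still be moved by about $h\xi$, for any $\xi\in\mathrm{Vor}(M)$, without attracting another agent. The move creates a surplus $h\,\xi\cdot w$, all of which goes to the principal, and she chooses the best $\xi$. This is the first term of $\kappa$. The second term appears when the agents with zero rent lie on a face. The grid stays at distance $h/2$ from that face, so all prices can rise by $\omega h/2$.

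### 4.2 The Mussa–Rosen Problem in a Square

The first two examples of [5] have $\Theta=[1,2]^2$ and $C(p)=\frac12|p|^2$, with a uniform and a Gaussian density. Take $Q\supset[0,2]^2$. The next result shows that in both examples the error in $\mathcal P_k$ has order exactly $h$. Its proof starts with a comparison of the kind used in [9].

**Proposition 4.1.** *If $Q_*=\{q\in Q:\nabla C(q)\in\Theta\}$ has positive volume, then $\kappa>0$.*

**Proof.** For $q\in Q_*$ and $t>0$, put $\varphi=(\ell_q+t-u)_+$. Then

$$0\le I[u+\varphi]-I[u]\le\int\big(\varphi-(\theta-\nabla C(q))\cdot\nabla\varphi-c^{-1}|\nabla\varphi|^2\big)f .$$

On $\partial\Theta$ we have $(\theta-\nabla C(q))\cdot\mathbf n\ge0$, so integration by parts gives $\int|\nabla\varphi|^2\le c\int\varphi$. The function $\varphi$ is concave on its support and has maximum $t$, so $t\int\varphi\le c\int\varphi^2$. Hence

$$t\int|\nabla\varphi|^2\le c\int\varphi^2.$$

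For a face $F$, the closed set $\partial u(F)$ is invariant under adding $\mathbb R_+\mathbf n$. So almost every $q$ in it has $q-\varepsilon\mathbf n\in\partial u(F)$ for some $\varepsilon>0$. For such $q$ we have $u-\ell_q\ge\varepsilon\operatorname{dist}(\cdot,F)$, so $\varphi$ is supported within $t/\varepsilon$ of $F$. Poincaré's inequality gives $\int\varphi^2\le(t/\varepsilon)^2\int|\nabla\varphi|^2$. For small $t$ this rules out $q\in Q_*$. Thus almost every $q\in Q_*$ belongs to $\nabla u(\Theta^\circ)$.

By the area formula, $\det M>0$ on a set of positive measure. At each point $\theta$ of this set, $\ell_{\nabla u(\theta)}$ touches $u$ only at $\theta$. Choose a compact subset $E$ of positive measure on which $\nabla u\ne q_0$. Proposition 2.3 gives $\mu(E)=0$.

On $E$ the cell $\mathrm{Vor}(M)$ is a neighbourhood of $0$. If $\kappa=0$, then $\psi=0$ a.e. on $E$, and hence $\operatorname{div}\psi=0$ a.e. on $E$. This gives $\mu(E)=\int_Ef>0$, a contradiction. □

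### 4.3 An Example with Parallel Bunches

Let $\Theta=[0,1]^2$, $f=1$ and $\alpha\in[\pi/6,\pi/3]$. Put $\nu=(\cos\alpha,\sin\alpha)$ and $\tau=(-\sin\alpha,\cos\alpha)$, and take

$$Q=\{p:\ 0\le p\cdot\nu\le2,\ 0\le p\cdot\tau\le2\},\qquad C(p)=\tfrac12|p|^2+10\,p\cdot\tau .$$

The attribute $\tau$ turns out to be too expensive to produce, so agents are bunched along lines parallel to $\tau$. Recall that an irrational number is *badly approximable* if its continued fraction has bounded partial quotients.

**Theorem 4.2.**

1. *If $\nu=m/|m|$ with $m\in\mathbb Z^2$ primitive, then $\kappa=\frac1{2|m|}\int_\Theta|\nabla u|>0$. If $\tan\alpha$ is irrational, then $\kappa=0$.*
2. *If $\tan\alpha$ is badly approximable, then $c^{-1}h^{4/3}\le\mathcal P-\mathcal P_k\le c\,h^{4/3}$ for all large $k$.*
3. *For every sequence $\varepsilon_k\to0$ there is $\alpha$ such that $\kappa=0$ and $\mathcal P-\mathcal P_k\ge\varepsilon_kh$ for infinitely many $k$.*

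In particular, the remainder in the expansion of $\mathcal P_k$ cannot be improved, even for a uniform density and a quadratic cost.

**Proof.** *The solution.* Write $s=\theta\cdot\nu\in[0,S]$, where $S=\nu_1+\nu_2$, and $t=\theta\cdot\tau\in[-1,1]$. The length $\rho(s)$ of the chord $\{\theta\cdot\nu=s\}$ is concave, so $H(s)=\rho(s)^{-1}\int_s^S\rho$ is non-increasing. For $s\ge\max\nu_j$ we have $H=(S-s)/2<s$. So $H$ has a fixed point $s_*\in(0,\max\nu_j)$, and $\rho$ is non-decreasing on $[0,s_*]$. Put

$$\gamma(s)=\min(s,H(s))\in[0,1],\qquad g(s)=\int_0^s(x-\gamma(x))\,dx .$$

Then $g=0$ on $[0,s_*]$, and $1\le g''\le c$ on $(s_*,S)$.

Let $\psi_0=\gamma(s)\nu+\beta\tau$, where $\beta$ is affine on each chord and makes $\psi_0$ tangent to $\partial\Theta$ at both ends. The end values of $\beta$ are $\gamma\cot\alpha$ or $-\gamma\tan\alpha$, so $|\beta|\le2$. The chords through $(1,0)$ and $(0,1)$ cut $\Theta$ into polygons. The field $\psi_0$ is Lipschitz on each of them, and its jumps are tangential. Its divergence is $(\rho\gamma)'/\rho$, which equals $-1$ for $s>s_*$ and is non-negative for $s<s_*$. Hence, for $v\in\mathcal C$ and $p\in Q$,

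$$\int v\ge\int\psi_0\cdot\nabla v,\qquad(\psi_0-\theta)\cdot p+C(p)\ge-\tfrac12g'(s)^2+7\,p\cdot\tau.\tag{10}$$

Equality holds for $v=g(s)$ and $p=g'(s)\nu$. Therefore $u=g(s)$, $\mathcal P=-\frac12\int g'(s)^2$ and $\omega=0$.

*Part 1.* Here $M=g''\nu\otimes\nu$ and $w\cdot\nu=\gamma$. In the rational case $\nu\cdot\mathbb Z^2=|m|^{-1}\mathbb Z$, and $\mathrm{Vor}(M)$ is the segment with ends $\pm g''\nu/(2|m|)$. Otherwise $\nu\cdot\mathbb Z^2$ is dense and $\mathrm{Vor}(M)=\{0\}$. Integration by parts gives $\int g''\gamma\rho\,ds=\int g'\rho\,ds$, which proves the formula.

*Lower bounds.* Take $m\in\mathbb Z^2$ with $\delta=|\nu'-\nu|$ small, where $\nu'=m/|m|$. Put $\varepsilon=\delta^2+h^2$ and $v=u+\frac\varepsilon2(t+3)^2$. There is $c_1\in(0,1]$, independent of $m$ and $h$, such that whenever $\theta_i\cdot\nu\ge(s_*+S)/2$,

$$v(\theta_j)-v(\theta_i)-\nabla v(\theta_i)\cdot(\theta_j-\theta_i)\ \ge\ c_1\big(\nu'\cdot(\theta_j-\theta_i)\big)^2\ \ge\ \frac{c_1h}{|m|}\,\nu'\cdot(\theta_j-\theta_i).$$

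The first inequality uses $(\nu'\cdot z)^2\le2(\nu\cdot z)^2+2\varepsilon(\tau\cdot z)^2$. The second uses $\nu'\cdot(\theta_j-\theta_i)\in h|m|^{-1}\mathbb Z$.

At these nodes we may therefore add $c_1h\nu'/|m|$ to $\nabla v(\theta_i)$. The result lies in $Q$, because $2\varepsilon\ge h\delta$. The surplus at such a node increases by at least $c_1h\gamma/(2|m|)-c\varepsilon$. Moreover $J_k(v,\nabla v)=\mathcal P+O(\varepsilon)$, because the integrand of $I[u]$ is Lipschitz and piecewise $C^2$. Thus

$$\mathcal P-\mathcal P_k\ge\frac{h}{c|m|}-c(\delta^2+h^2).\tag{11}$$

The convergents of $\tan\alpha$ give vectors $m$ with $\delta\le c|m|^{-2}$. In the badly approximable case we can choose $|m|$ comparable to $Kh^{-1/3}$. For a large constant $K$, (11) is the lower bound in part 2.

For part 3, construct the continued fraction of $\tan\alpha\in(1,\frac32)$ inductively. Given the $l$-th convergent $m_l$, choose $k_l\ge l|m_l|$ with $\varepsilon_{k_l}\le1/(l|m_l|)$. Then take the next partial quotient so large that $|m_l/|m_l|-\nu|\le1/k_l$. For large $l$, (11) gives the claim at $k=k_l$.

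*Upper bound in part 2.* Put $X=D-\nabla V$ and $\Gamma=\int D\cdot\tau\ge0$. By (5) and (10),

$$\mathcal P_k-\mathcal P\ge7\Gamma-\int\psi_0\cdot X-ch^2.$$

So it suffices to prove that $\int\psi_0\cdot X\le7\Gamma+ch^{4/3}$.

For each $R\ge1$, two consecutive convergents give a basis $z_1,z_2$ of $\mathbb Z^2$ with $|z_j|\le cR$ and $|z_j\cdot\nu|\le c/R$. By Cramer's rule, the coordinates of $\nu$ in this basis are $O(R)$, and those of $\tau$ are $O(1/R)$. Let $0\le\varphi\le1$ be $\Lambda$-Lipschitz and supported in $\Theta^\circ$, with $\Lambda hR\le c$. Lemma A.2, applied to $\pm z_1$ and $\pm z_2$, gives

$$\frac1R\Big|\int\varphi\,\nu\cdot X\Big|+R\Big|\int\varphi\,\tau\cdot X\Big|\le ch\big[(R^{-2}+\Lambda hR)\,\Delta V(N)+R^2\,\partial_{\tau\tau}V(N)\big],\tag{12}$$

where $N$ is the $chR$-neighbourhood of the support of $\varphi$. Since $\partial_\tau V\ge0$, integration by parts also gives

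$$\int_\Theta(d-x)_+\,\partial_{\tau\tau}V\le\int_{\{d>x\}}\partial_\tau V\qquad(x\ge0).\tag{13}$$

Set $r=h^{1/3}$ and $\Gamma'=\int_{\{d>r/4\}}\partial_\tau V$. We first compare $\Gamma'$ with $\Gamma$. Use (12) with $R=h^{-1/9}$ and a cutoff that equals $1$ on $\{d\ge r/4\}$ and $0$ on $\{d\le r/8\}$. By (13) with $x=0$ and by (5), $\partial_{\tau\tau}V(N)\le c(\Gamma+h)/r$. Therefore

$$\Gamma'\le\Gamma+ch^{4/3}+ch^{5/9}(\Gamma+h)\le(1+o(1))\Gamma+ch^{4/3}.\tag{14}$$

Let $d_l=2^lr$. Take a partition of unity $(\chi_l)_{l\ge0}$ on $\Theta$ with Lipschitz constants $c/d_l$, such that $\chi_0$ is supported in $\{d\le2r\}$ and, for $l\ge1$, $\chi_l$ is supported in $\{d_l/2\le d\le2d_l\}$. We split $\int\psi_0\cdot X$ into three terms.

(a) For $l\ge1$, apply (12) to $\chi_l\gamma$ with $R_l=(\eta d_l/h)^{1/3}$, where $\eta>0$ is small and fixed. The corresponding set $N_l$ lies in $\{d_l/4\le d\le4d_l\}$, which is covered by four strips. On a strip parallel to $e_j$, the measure $\partial_{jj}V$ has mass at most $cd_l$. Also $\Delta V\le c(\partial_{jj}V+\partial_{\tau\tau}V)$, since $e_j$ and $\tau$ are independent. So $\Delta V(N_l)\le cd_l+c\,\partial_{\tau\tau}V(N_l)$, where we enlarge $N_l$ to the whole layer. Using (13) with $x=r/4$,

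$$\sum_{l\ge1}\int\chi_l\gamma\,\nu\cdot X\le c\sum_{l\ge1}\big(\eta^{-1/3}h^{4/3}d_l^{2/3}+\eta d_l\,\partial_{\tau\tau}V(N_l)\big)\le c_\eta h^{4/3}+c\eta\Gamma'.$$

(b) Since $|\beta|\le2$, we have $\int(1-\chi_0)\beta\,\tau\cdot X\le2(\Gamma+\Gamma')$.

(c) Write $\chi_0=\chi'+\chi''$ with non-negative $c/r$-Lipschitz terms. We require that $\chi''$ be supported in discs of radius $2Kr$ about the ends of the two chords where $\psi_0$ jumps, and that $\chi'$ vanish on the concentric discs of radius $Kr$. Here $K$ is a large constant. On these discs $\Delta V$ has mass at most $cr$, so Lemma A.1 gives $\int\chi''\psi_0\cdot X\le chr$.

The function $\chi'\psi_0\cdot e_j$ is $c/r$-Lipschitz. It vanishes on the two sides orthogonal to $e_j$, and is $O(r)$ on the strips along them. On the other two strips $\partial_{jj}V$ has mass $O(r)$. Apply Lemma A.2, with $z=\pm e_j$, to the positive and negative parts of this function. We get $\int\chi'\psi_0\cdot X\le chr+ch^2/r\le ch^{4/3}$.

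Adding (a), (b) and (c), and using (14), gives the required estimate for small $\eta$ and large $k$. □

## 5 Conclusions

The program of [5] overstates the principal's profit by $\kappa h+o(h)$, and $\kappa$ depends on how the grid lies relative to the Hessian of the solution. This bias can be removed without knowing $\kappa$, since both $I[\hat v_k]$ and $2\mathcal P_{2k}-\mathcal P_k$ equal $\mathcal P+o(h)$. Theorem 4.2 shows that the remainder in the expansion has no universal order. We have not determined its order for the Mussa–Rosen problem in a square, where the direction of the bunches varies.

## Appendix A. Some Technical Results

The Hessian of a convex function $V$ is regarded as a matrix-valued measure. If $\nabla V\in Q$, then $\partial_{jj}V(A)$ is at most $\operatorname{diam}Q$ times the $(n-1)$-dimensional measure of the projection of $A$ along $e_j$. This gives the mass bounds used above.

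**Lemma A.1.** *Let $V$ be convex on an open coordinate cube $\sigma$ of side $l$. Let $q,q'$ be subgradients at points of the concentric cube of side $l/2$. Then*

$$|q-q'|\le cl^{1-n}\Delta V(\sigma),\qquad\int_\sigma|\nabla V-q|\le cl\,\Delta V(\sigma).$$

*Moreover, for every $\varepsilon>0$,*

$$|(q-q')\cdot e_j|\le l^{1-n}\big(\varepsilon\Delta V(\sigma)+c_\varepsilon\partial_{jj}V(\sigma)\big).$$

**Proof.** Scale to $l=1$. By Poincaré's inequality, after subtracting an affine function we have $\|V\|_{W^{1,1}}\le c\Delta V(\sigma)$. On compact subsets, the subgradients of a convex function are bounded by a multiple of its $L^1$ norm [6, §6.3]. This gives the first two estimates.

If the third fails, there is a sequence with $\Delta V(\sigma)=1$, $\partial_{jj}V(\sigma)\to0$ and $|(q-q')\cdot e_j|\ge\varepsilon$. A subsequence converges locally uniformly to a convex function with $\partial_{jj}V=0$. Positivity of its Hessian forces $\partial_jV$ to be constant. Limits of subgradients are subgradients, so this is a contradiction. □

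**Lemma A.2.** *Let $V$ and $D$ be as in Section 3, and let $0\ne z\in\mathbb Z^n$. Let $\varphi\ge0$ be $\Lambda$-Lipschitz on $\Theta$, and assume that its extension by zero is $\Lambda$-Lipschitz on lines parallel to $z$. If $N$ is the $ch|z|$-neighbourhood of its support, then*

$$\int\varphi\,z\cdot(D-\nabla V)\le\frac h2\int_N(\varphi+c\Lambda h|z|)\,\partial_{zz}V+c\Lambda h^2|z|\,\Delta V(N).$$

**Proof.** Extend the grid to $\mathbb R^n$, indexing it by $\mathbb Z^n$. Let $\varphi^h=\varphi(\theta_i)$ on $\sigma_i$. By Lemma A.1, replacing $\varphi$ by $\varphi^h$ on the left costs at most the last term.

Put $\epsilon_i=\int_{\sigma_i}(V-V(\theta_i))$. The same lemma gives $0\le\epsilon_i\le ch^2\Delta V(\sigma_i)$. From $hz\cdot D_i\le V(\theta_i+hz)-V(\theta_i)$ we get

$$h\int_{\sigma_i}z\cdot(D-\nabla V)\le\int_{\sigma_i}\big[V(\theta+hz)-V(\theta)-hz\cdot\nabla V(\theta)\big]+\epsilon_i-\epsilon_{i+z}.$$

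Multiply by $\varphi(\theta_i)/h$ and sum. After summation by parts, the $\epsilon_i$ contribute at most $c\Lambda h^2|z|\Delta V(N)$. As a measure, the bracket equals $\int_0^h(h-t)\,\partial_{zz}V(\cdot+tz)\,dt$. To conclude, use $\varphi^h(\theta-tz)\le\varphi(\theta)+c\Lambda h|z|$ for $0\le t\le h$. □

Write $B(y,\theta)=u(y)-u(\theta)-\nabla u(\theta)\cdot(y-\theta)$. When $M(\theta)$ is singular, a distant type $y$ may have $B(y,\theta)=O(h^2)$, and a Taylor expansion at $\theta$ says nothing about it. The next lemma controls all such types at once. It uses the logarithmic Laplace transform, a standard tool of convex geometry (see [7]).

**Lemma A.3.** *For each $h>0$ there is $G_h\ge0$ with $\int_\Theta G_h\le c$ such that, for a.e. $\theta$ and all $y\in\Theta$,*

$$|y-\theta|_{M(\theta)}\le h\sqrt{G_h(\theta)}\,\big(1+h^{-2}B(y,\theta)\big).$$

**Proof.** Consider the probability measure on $\Theta$ with density proportional to $\exp((p\cdot y-u(y))/h^2)$. Let $\bar y(p)$ be its mean. Its covariance is $\Sigma(p)=h^2D\bar y(p)$. The field $\bar y(\nabla u(\theta))$ is locally Lipschitz and takes values in $\Theta$. Its divergence is $G=h^{-2}\operatorname{tr}(\Sigma M)\ge0$, so the divergence theorem gives $\int G\le c$.

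Fix $\theta$ and $p=\nabla u(\theta)$. The density is proportional to the log-concave function $\varrho=e^{-B(\cdot,\theta)/h^2}\le1$. If $B(y,\theta)\le h^2$, then $\varrho(y')\le\sqrt e\,\varrho(\frac{y+y'}2)$ for all $y'\in\Theta$. Jensen's inequality and a change of variables give

$$\tfrac14|y-\bar y|_M^2\le\frac{\int|\frac{y+y'}2-\bar y|_M^2\,\varrho(y')\,dy'}{\int\varrho}\le2^n\sqrt e\,\operatorname{tr}(\Sigma M).$$

This also applies to $y=\theta$, so $|y-\theta|_M^2\le ch^2G$. If $B(y,\theta)>h^2$, apply this bound to the point $\theta+h^2(y-\theta)/B(y,\theta)$. The lemma holds with $G_h=cG$. □

Extend $G_h$ by zero, and put

$$\bar G_k(\theta)=\sum_{R=1}^\infty2^{-R}\operatorname{avg}_{|y-\theta|<Rh}G_h(y).$$

Then $\int\bar G_k\le c$.

**Lemma A.4.** *Fix $\eta>0$ and let $A_i$ be given by (6). The following holds for a.e. $\theta_0$. Let $\xi\in\mathrm{Vor}(M(\theta_0))$, and let $k\to\infty$ along a sequence on which $\bar G_k(\theta_0)$ is bounded. Choose $i=i(k)$ with $\theta_0\in\sigma_i$. Then, for large $k$, the set $A_i$ contains a vector $\nabla u(\theta_i)+h\xi+o(h)$.*

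**Proof.** Write $M^+$ for the pseudo-inverse. We take $\theta_0$ to be a point where $\nabla u$ is differentiable, with derivative $M_0$. For each $\zeta\in\mathbb Z^n\cap\operatorname{range}M_0$, we also require that $\theta_0$ be a density point of $\{\theta:\zeta\in\operatorname{range}M(\theta)\}$ and a point of approximate continuity of $M^+\zeta$. Almost every point qualifies.

*Step 1: the shape of the cell.* Let $Z$ be the span of $\mathbb Z^n\cap\operatorname{range}M_0$. Every point of $\ker M_0$ is within $\sqrt n$ of a lattice point, so $\xi$ is bounded above on $\ker M_0$, and hence orthogonal to it. By Kronecker's theorem, the closure of $\mathbb Z^n+\ker M_0$ is $\mathbb Z^n+Z^\perp$. Therefore

$$\xi\cdot z'\le\tfrac12|z'|_{M_0}^2\quad\text{for all }z'\in\mathbb Z^n+Z^\perp.\tag{15}$$

Letting $z'\to0$ in $Z^\perp$ shows that $\xi\in Z$. Put $x_0=M_0^+\xi$, so that $M_0x_0=\xi$.

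*Step 2: the candidate.* Choose a ball $O$ centred at $x_0$ on which $|x|_{M_0}^2\le|x_0|_{M_0}^2+\eta/2$. Set

$$q=\operatorname{avg}_{x\in O}\nabla u(\theta_i+hx)=\nabla u(\theta_i)+h\xi+o(h).$$

This vector lies in $Q$. Suppose that $q\notin A_i$ along a subsequence, with the inequality in (6) failing at the node $y_k=\theta_i+hz_k$. Define

$$\Psi_k(x)=h^{-2}B(y_k,\theta_i+hx)\ge0.$$

We have the identity $u(\theta_i)+\nabla u(\theta)\cdot(y_k-\theta_i)-u(y_k)=B(\theta_i,\theta)-B(y_k,\theta)$. Also $h^{-2}B(\theta_i,\theta_i+hx)\to\frac12|x|^2_{M_0}$ locally uniformly. So, for large $k$,

$$\operatorname{avg}_O\Psi_k\le\tfrac12|x_0|^2_{M_0}-\eta/2.\tag{16}$$

*Step 3: compactness.* Let $H_k=\log(1+\Psi_k)$ and $M_k(x)=M(\theta_i+hx)$. Then

$$\nabla H_k=-\frac{M_k(z_k-x)}{1+\Psi_k}.$$

By Lemma A.3 and Theorem 2.1, $|\nabla H_k(x)|^2\le cG_h(\theta_i+hx)$ on bounded sets. Together with (16) and the bound on $\bar G_k(\theta_0)$, this shows that $H_k$ is bounded in $W^{1,2}_{\rm loc}(\mathbb R^n)$. A subsequence converges, weakly and a.e., to a function $H=\log(1+\Psi)$ with $0\le\Psi<\infty$ a.e.

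*Step 4: the limit equation.* Let $\zeta\in\mathbb Z^n\cap Z$. Let $\Omega_k$ be the set where $\zeta\in\operatorname{range}M_k$ and $|M_k^+\zeta-M_0^+\zeta|\le1$. By the choice of $\theta_0$, we have $\mathbf 1_{\Omega_k}\to1$ and $\mathbf 1_{\Omega_k}M_k^+\zeta\to M_0^+\zeta$, boundedly and locally in measure. Moreover,

$$\mathbf 1_{\Omega_k}M_k^+\zeta\cdot\nabla H_k=-\mathbf 1_{\Omega_k}\frac{\zeta\cdot(z_k-x)}{1+\Psi_k}.$$

The left side converges weakly in $L^2_{\rm loc}$ to $M_0^+\zeta\cdot\nabla H$. Hence the integers $\zeta\cdot z_k$ are bounded. Apply this to an integer basis of $Z$. Along a subsequence, $z_k\in z+Z^\perp$ for a fixed $z\in\mathbb Z^n$. Passing to the limit and using linearity, we find that for every $\zeta\in Z$

$$(1+\Psi)\,M_0^+\zeta\cdot\nabla H=-\zeta\cdot(z-x)\quad\text{a.e.}$$

The functions $H$ and $\Psi$ are absolutely continuous on almost every line parallel to $M_0^+\zeta$. Integrating along these lines gives, for a.e. $x$,

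$$0\le\Psi(x+M_0^+\zeta)=\Psi(x)-\zeta\cdot(z-x)+\tfrac12\zeta\cdot M_0^+\zeta.\tag{17}$$

*Step 5: the contradiction.* Let $z'$ minimize $|\cdot|_{M_0}$ on $z+Z^\perp$. Then $M_0z'\in Z$, so we may take $\zeta=M_0(z'-x_0)$. Average (17) over $O$, and use $\zeta\cdot z=\zeta\cdot z'$ and (15):

$$\operatorname{avg}_O\Psi\ \ge\ \tfrac12|z'-x_0|_{M_0}^2=\tfrac12|z'|_{M_0}^2-\xi\cdot z'+\tfrac12|x_0|_{M_0}^2\ \ge\ \tfrac12|x_0|^2_{M_0}.$$

By Fatou's lemma, this contradicts (16). □
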